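\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{No defector phase under strong selection in large prisoner's dilemma networks where defectors can rewire}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the partner-switching prisoner's dilemma of Fu, Wu and Wang on a sparse adaptive network, in the variant where payoffs are accumulated and both cooperator--defector and defector--defector edges can be rewired. Simulations, pair approximations and approximate master equations all show a phase transition beyond which cooperators die out. We prove that under strong selection this extinction is a finite-size effect. Fix any bound on the mean degree, any cost-benefit ratio $u\in(0,1)$ and any strategy updating probability $w\in(0,1)$, and then take any sufficiently large finite intensity of selection. From every network on $N$ nodes with a fixed positive fraction of cooperators, with probability at least $1-e^{-cN}$ for large $N$, the process ends with every edge joining two cooperators. The total utility is then maximal. For the same parameters and a small initial fraction of cooperators, the pair approximation predicts extinction. The required intensity of selection is not explicit, and our bound on the absorption time is stretched exponential.

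\medskip
\noindent\emph{Keywords:} evolutionary games; prisoner's dilemma; adaptive networks; partner switching; finite-size effects
\end{abstract}

\section{Introduction}

A defector in the prisoner's dilemma earns more than a cooperator would in the same position, so imitation of successful players tends to destroy cooperation. One remedy is to let players leave partners who defect. The network then coevolves with the strategies, and the basic question is how fast it must adapt for cooperation to win.

The usual answer is a threshold. Santos, Pacheco and Lenaerts \cite{SPL} found by simulation a critical ratio between the rates of rewiring and imitation, above which cooperators prevail. Zschaler, Traulsen and Gross \cite{ZTG} obtained asymptotic full cooperation above a critical rewiring rate in a pair approximation for a snowdrift game. Bara, Turrini and Andrighetto \cite{BTA} review the debate, and suspect that many such effects are artefacts of a finite number of rounds. Analytical results mostly concern fast network dynamics \cite{PTN,RNB}, the regime opposite to the one in which defectors are expected to win.

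A simple model in which to pose the question was introduced by Fu, Wu and Wang \cite{FWW}. Lee, Malik and Mucha \cite{LMM} studied it with simulations and approximate master equations, and asked which features determine the final total utility. In one variant only cooperators drop defectors. In the other, defectors also drop each other. For both variants, with $1{,}000$ nodes and strong selection, they found a transition in the plane of the cost-benefit ratio $u$ and the updating probability $w$, with defectors dominating most of that plane.

In this paper we determine the final total utility of the second variant for large populations under strong selection. For every $(u,w)\in(0,1)^2$, once selection is strong enough, all edges end up between cooperators with probability exponentially close to one. This holds from any initial network of bounded mean degree and any positive initial fraction of cooperators. To our knowledge, no previous rigorous result determines the final state of this model when both imitation and rewiring are present.

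The mechanism involves cooperating hubs, whose importance is known from simulations \cite{SP}. Closest in spirit is the work of Zimmermann, Egu\'iluz and San Miguel \cite{ZES}. In a different model with defector--defector rewiring, they observed high cooperation, cooperating leaders, and cascades of defection when a leader fails. The use of rare stars to overturn a mean-field threshold comes from the contact process on power-law graphs \cite{BBCS,CD}. Here the hubs need not exist initially, and a hub that defects can bring down others. We control these cascades by noting that, while cooperators are rare, each new hub adds only one edge between hubs, and that this edge transmits defection with probability at most $w<1$.

Section 2 describes the model and states the results. Section 3 shows that the pair approximation predicts the opposite outcome. Section 4 analyzes one cluster of rare cooperators, and Section 5 transfers that analysis to the network. Section 6 determines the final state, and Section 7 concludes.

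\section{Description of the model and main results}

We use the model with $DD$ rewiring of \cite[Section 5]{LMM}. The network is a simple graph with $N$ nodes and $M\le kN/2$ edges, where $k\ge1$ is fixed. Each node is a cooperator ($C$) or a defector ($D$). It collects from each neighbor the payoff in the matrix
\[
\begin{array}{c|cc} & C & D\\ \hline C & 1 & 0\\ D & 1+u & u\end{array}\qquad u\in(0,1).
\]
Thus a cooperator earns its number of cooperating neighbors, and a defector earns at most twice its degree.

The $CD$ and $DD$ edges are \emph{active}, and $A=N_{CD}+N_{DD}$ is their number. Fix $w\in(0,1)$ and put $r=1-w$. Each step selects an active edge uniformly.
\begin{itemize}
\item With probability $r$ the edge is rewired. One endpoint, the \emph{keeper}, moves the other end to a uniformly chosen node that is neither itself nor a current neighbor. If there is no such node, nothing happens. The keeper of a $CD$ edge is the cooperator. The keeper of a $DD$ edge is chosen by a fair coin.
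\item With probability $w$, nothing happens on a $DD$ edge, and an \emph{update} is played on a $CD$ edge. If the payoffs are $P_C$ and $P_D$, the cooperator \emph{wins} with probability $1/(1+e^{\alpha(P_D-P_C)})$, and the defector is converted. Otherwise the cooperator \emph{loses} and becomes a defector.
\end{itemize}
A node never loses degree while it cooperates. We say that the chain is \emph{absorbed} when all edges are $CC$. The total utility then takes its maximal value $2M$.

\begin{theorem}\label{main}
For all $k\ge1$ and $u,w\in(0,1)$ there is $\alpha_0<\infty$ with the following property. Let $\alpha\in[\alpha_0,\infty)$ and $\delta>0$. There is $c>0$ such that, for large $N$ and every initial state with $M\le kN/2$ and $N_C\ge\delta N$, the chain is absorbed within $\exp(N^{0.96})$ steps with probability at least $1-e^{-cN}$.
\end{theorem}

The main step is that rare cooperators recover in linear time.

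\begin{theorem}\label{recover}
For $k,u,w,\alpha$ as in Theorem \ref{main} there is $x_*>0$ with the following property. For each $\delta>0$ there are $C_1,c>0$ such that, for large $N$ and from every state with $M\le kN/2$ and $N_C\ge\delta N$, the chain is absorbed or reaches $N_C\ge x_*N$ within $C_1N$ steps with probability at least $1-e^{-cN}$.
\end{theorem}

The other step is that absorption is much more likely than a failure to recover.

\begin{proposition}\label{finish}
Fix $k\ge1$, $u,w\in(0,1)$, $\alpha\in(0,\infty)$ and $\delta>0$. For large $N$ and from every state with $M\le kN/2$ and $N_C\ge\delta N$, the chain is absorbed within $N^3$ steps with probability at least $\exp(-N^{0.95})$.
\end{proposition}

Below, $c$ denotes a positive constant that may change from line to line.

\section{The prediction of the pair approximation}

Write $x=N_C/N$, $y=N_{CD}/N_C$ and $\pi=2N_{CC}/N_C$. The mean degree of cooperators is $d=\pi+y$. Let $d_D$ be the mean degree of defectors and $\pi_D=N_{CD}/N_D+ud_D$ their mean payoff. With $\phi=1/(1+e^{\alpha(\pi_D-\pi)})$, the pair approximation \cite{FWW,LMM} reads
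\begin{align*}
N_C'&=wN_{CD}(2\phi-1),\\
N_{CC}'&=wN_{CD}\big[\phi(1+N_{CD}/N_D)-(1-\phi)\pi\big]+rxN_{CD},\\
N_{DD}'&=wN_{CD}\big[(1-\phi)(1+y)-2\phi N_{DD}/N_D\big]-rxN_{DD}.
\end{align*}

\begin{proposition}
Let $M=kN/2$, and start from $N_{CC}=Mx^2$ and $N_{DD}=M(1-x)^2$. There are $x_0,\alpha_1>0$, depending on $k,u,w$, such that $N_C\to0$ and $N_{CC}\to0$ in these equations whenever $0<x(0)\le x_0$ and $\alpha\ge\alpha_1$.
\end{proposition}

\begin{proof}
The equations give $x'=-wxy(1-2\phi)$ and
\[
\pi'=y\big[-w\pi+2w\phi(1+N_{CD}/N_D)+2rx\big],\qquad
d'=wy\big[-1+\phi(2+d_D-d)\big]+rA/N.
\]
Consider the region $x\le x_0$, $0\le\pi\le uk/4$, $y\ge0$, $d\le k+2k/w$. For small $x_0$ it contains the initial point, and in it $k/2\le d_D\le2k$, $k/4\le A/N\le k/2$ and $\phi\le e^{-\alpha uk/4}$. For large $\alpha$ and small $x_0$, the formulas show that the region is invariant. In it $y'\ge rk/4-O(y)$, so $y$ stays bounded away from zero. Hence $x$ decays exponentially, and so does $N_{CC}=\pi N_C/2$.
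\end{proof}

\section{Dynamics of a cluster of rare cooperators}

A small group of cooperators sees the rest of the network as a supply of anonymous defectors. We describe this by a continuous-time \emph{cluster process}. Its state is a finite forest whose nodes have strategies and carry \emph{stubs}. A stub is an edge to an anonymous defector, and counts as such in degrees and payoffs. The process is driven by a predictable \emph{control} $\lambda(t)\in(0,k]$, which represents the mean degree of the anonymous defectors.
\begin{itemize}
\item Each node gains a stub at rate $r\lambda/2$. We call this an \emph{arrival}.
\item Each $CD$ or $DD$ edge of the forest rings at rate $1$. It then acts as a selected edge of the model, except that a rewired edge is \emph{cut} and becomes a stub of its keeper.
\item Each stub rings at rate $1$. At a defector, it is then deleted with probability $r/2$. At a cooperator, with probability $w$, it becomes an edge to a new defector carrying Poisson$(\lambda)$ stubs, and an update is played on this edge at once. Other rings change nothing.
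\end{itemize}
The \emph{clock} is $\tau(t)=\int_0^t r\lambda/2\le kt$, and we assume that it tends to infinity. Durations are measured in real time and ages by the clock. All estimates must be uniform over controls, because in the network almost all edges may be locked between cooperators, making $\lambda$ arbitrarily small.

A \emph{couple} is a pair of adjacent cooperators, both of degree $1$.

\begin{proposition}\label{growth}
There is $\alpha_0=\alpha_0(k,u,w)$ such that for each $\alpha\in[\alpha_0,\infty)$ there are $c,\gamma,\Theta>0$ with the following property. Start from a couple, and let $Z_s$ be the number of nodes at clock time $s$. For all large $s$ and every control,
\[
\E\min(Z_s,e^{\Theta s})\ge ce^{\gamma s}.
\]
\end{proposition}

\subsection{Stability of stars}

In this subsection $\alpha\ge1$, and no constant depends on $\alpha$.

Each edge or stub at a node $h$ is a \emph{slot} of $h$. The node at its other end, if any, is the \emph{occupant}. A slot is \emph{plain} if it is a stub, or if all the occupant's other neighbors are defectors with no further neighbors in the forest. The nodes of a plain slot are the occupant and those neighbors. A slot is \emph{settled} if its occupant is a cooperator of degree $1$. The \emph{size} of $h$ is the largest degree among $h$ and the nodes of its plain slots.

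A cooperating occupant of a plain slot earns at most $1$, and any defector adjacent to it earns at least $1+u$. So it wins an update with probability at most
\[
\eta=e^{-\alpha u}.
\]
We call such a win an \emph{upset}. A plain slot stays plain until it has an upset.

When $h$ cooperates, a \emph{cycle} is a period during which a plain slot is unsettled. The cycle ends when the slot settles, when it has an upset, or when $h$ defects.

\begin{lemma}\label{cycle}
The remaining duration of a cycle has an exponential tail, uniformly in its current state. Suppose that the current degrees in the slot are at most $\ell$. Let $\xi$ be the maximum of the remaining duration and all degrees seen in the slot during it. Then $\Prob(\xi>j)\le C_\ell e^{-cj}$.
\end{lemma}

\begin{proof}
An unsettled cooperating occupant plays an update at rate at least $w$, and then defects or causes an upset. The edge to a defecting occupant is cut at its next ring with probability $r$. A stub produces a stubless new node at rate at least $we^{-k}$, and the ensuing update ends the cycle. So from any state the cycle ends within three time units with probability at least $c$.

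By time $t$, the expected number of nodes that have appeared in the slot is at most $C_\ell(1+t)^3$. The degree of each is dominated by $\ell+1+\mathrm{Poisson}(k+kt)$. Take $t=j/(10k)$ and use a union bound.
\end{proof}

In the next lemma, $h$ starts as a cooperator whose slots are plain, apart from at most one \emph{exceptional} slot. A slot that has an upset also becomes exceptional. An exceptional slot becomes plain again when it is cut. We write $m$ for the current degree of $h$.

\begin{lemma}\label{star}
\textup{(a)} Given $\ell,Q$ and $\beta>0$, there is $m_1$ such that the following holds if $h$ starts with size at most $\ell$. Follow the process until $h$ defects or its slots have had $Q+1$ upsets. With probability at least $1-\beta$, whenever $m\ge m_1$, all degrees in plain slots are at most $m^{1/8}$, and $h$ wins every update against a defector of degree at most $m^{1/8}$.

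\textup{(b)} Suppose that $h$ has degree $2$, that one slot is settled, and that the other is settled or is exceptional with a cooperating occupant. With probability at least $c_1=c_1(k,w)>0$, the node $h$ does not defect before the first upset or defection of the exceptional occupant.
\end{lemma}

\begin{proof}
(a) While $h$ has degree $m$, the expected number of arrivals at $h$ and its settled occupants is at most $m+1$. At most $\ell+Q+1$ cycles begin in other ways. By Lemma \ref{cycle}, the cycles begun before the degree exceeds $m$ have expected total duration $O(m^2)$. An exceptional edge is cut with probability $r$ at each ring. So $h$ plays $O(m^2)$ updates in expectation before its degree exceeds $m$.

Lemma \ref{cycle} and a union bound also give the degree bound. For large $m_0$, with probability at least $1-\beta/3$, all degrees in plain slots are at most $m^{1/8}$ whenever $m\ge m_0$.

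Let $g$ be the number of plain slots with cooperating occupants, and $q$ the number of upsets so far. From the time when $m=m_0$, consider
\[
f=\exp(m^{2/3}-g-q).
\]
Set $f=0$ once we stop or the degree bound fails. An upset does not increase $f$. Each plain slot not counted by $g$ has an update at rate $w$, which either raises $g$ or stops the process. Occupants counted by $g$ defect at total rate at most $wgm^{1/8}$. For $g\le m^{3/4}$ and large $m_0$, the drift of $f$ is therefore at most
\[
f\big[-(1-e^{-1})wm/2+(e-1)(wm^{7/8}+k)\big]\le0.
\]
For $g>m^{3/4}$, each upward jump of $f$ is at most $\exp(1+m^{2/3}-m^{3/4})$. These jumps are arrivals at $h$ or defections of occupants, so their expected number at degree $m$ is $O(m^2)$. The maximal inequality gives
\begin{equation}\label{maxf}
\Prob(\sup f\ge\Lambda)\le(f_{\rm initial}+o(1))/\Lambda,
\end{equation}
where $o(1)\to0$ as $m_0\to\infty$. Since $f_{\rm initial}\le\exp(m_0^{2/3})$, we can choose $\Lambda$ to make this at most $\beta/3$.

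While $f<\Lambda$, an update against a defector of degree at most $m^{1/8}$ is lost with probability at most $\Lambda\exp(Q+2m^{1/8}-m^{2/3})$. Multiply by $O(m^2)$ and sum over $m\ge m_1$. The sum is below $\beta/3$ for large $m_1$.

(b) Since $u<1$, a cooperator with payoff at least $2$ beats a stubless new node with probability at least $1/2$. So, with probability bounded below in terms of $k,w,m_0$, the node $h$ gains and settles slots one at a time until its degree is $m_0$, with no other arrival at $h$ or its settled occupants. From there, repeat the proof of (a) with $Q=0$ and $\Lambda=1$. No cycle is in progress, and $f_{\rm initial}\le\exp(m_0^{2/3}-m_0+1)$ in \eqref{maxf}. Hence all three error probabilities tend to $0$ as $m_0\to\infty$.
\end{proof}

\subsection{Reproduction of hubs}

\begin{proof}[Proof of Proposition \ref{growth}]
We choose constants $B,K,Q,\ell,\tau_0,L,\tau_1,\alpha_0$ in this order, with $1\le\tau_0\le\tau_1$.

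\emph{Candidates and hubs.} With probability at least $c(\alpha)>0$, before clock time $1$ and before any other change, one node of the couple receives a stub and converts a stubless new node. Condition on this event, restart the clock, and call that node the first \emph{candidate}.

Later candidates are occupants that cause an upset in a slot of a live hub, their \emph{parent}. All slots of a new candidate are plain, except the edge to its parent, which we treat as exceptional. A candidate is \emph{nice} if it starts as in Lemma \ref{star}(b). The first candidate is nice.

A candidate is discarded if, before age $\tau_0$, the edge to its parent is cut or the parent ceases to be live. The first candidate is discarded if it defects before that age. A candidate that reaches age $\tau_0$ without being discarded or having a fault is \emph{promoted} to a \emph{live hub}, and the edge to its parent is \emph{marked}. A hub stays live until one of three things happens: it has $B$ promoted children, it loses an update on a marked edge, or it or one of its unpromoted candidates has a fault.

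An \emph{attempt} is an update between an occupant of degree $2$ in a plain slot and a stubless new node. It is won with probability $1/(1+e^{\alpha u})\ge\eta/2$, and the winner is nice. Let $\sigma$ be the time of a hub's $\lceil K/\eta\rceil$th attempt after age $\tau_1$. The \emph{faults} of a candidate or live hub are as follows.
\begin{itemize}
\item[(F1)] Its degree exceeds $L$ before age $\tau_0$; or it is a defector at age $\tau_0$; or it later loses an update on an unmarked edge.
\item[(F2)] One of its slots has an upset before age $\tau_1$, or in a cycle begun before age $\tau_1$, or within clock time $\tau_0$ after an earlier upset or after $\sigma$; or $\sigma$ has not occurred by age $\eta^{-2/3}$.
\item[(F3)] It has a $(Q+1)$th upset, or an upset whose winner has size above $\ell$; or it is still live at clock time $\tau_0$ after $\sigma$.
\end{itemize}
An upset that is a fault creates no candidate. We follow a node only until it has a fault, is discarded or ceases to be live. An event of more than one type counts as the first listed.

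Take $B=\lceil8/r\rceil$. We claim that the other constants can be chosen so that
\begin{equation}\label{faults}
\Prob(\text{F3}\mid\text{past at promotion})\le\frac r8,\qquad
\Prob(\text{F1 or F2}\mid\text{past at birth})\le\beta':=\frac{rc_1}{12Q}.
\end{equation}

\emph{Fault \textup{(F3)}.} Consider the cycles begun between age $\tau_1$ and $\sigma$. If such a cycle begins with an arrival at a settled occupant, then with probability at least $c$ it contains an attempt or is still running when we stop. The cycles still running, and those begun from a stub, number $O(L+Q+\eta^{-2/3})$ in expectation. So for large $\alpha$ the expected number of cycles is $O(K/\eta)$, with a constant depending only on $k,w$.

Upsets occur at rate at most $\eta$ times the occupant's degree. Each of these cycles therefore has an upset with probability at most $\eta\E\xi^2=O(\eta)$. It has an upset whose winner has size above $\ell$ with probability at most
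\[
\eta\,\E[\xi^2;\xi>\ell]+\eta\,\E\xi^2\;\Prob(\mathrm{Poisson}(k)\ge\ell).
\]
Given $K$, the first two events in (F3) are thus as unlikely as we wish for large $Q$ and $\ell$.

As $K\to\infty$, the probability of reaching $\sigma$ with fewer than $K/4$ won attempts tends to $0$. In the absence of faults, the fate of each candidate is decided before the next is born. A nice candidate that does not defect cannot be cut off. By Lemma \ref{star}(b), it has conditional probability at least $c_1$ either to be promoted or to see its parent cease to be live. So the last event in (F3) is also unlikely for large $K$. This gives the first bound in \eqref{faults}.

\emph{Fault \textup{(F1)}.} An unpromoted candidate alternates between spells of cooperation and defection. Barring an upset, only its parent can reconvert it. Each ring of the parent edge during a spell of defection cuts that edge with probability $r$. So the number of these spells has a geometric tail, and each lasts at most an exponential time of mean $1$.

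Suppose that the $j$th cooperating spell starts with size at most $\ell_j$, where $\ell_1=\ell$. Lemma \ref{star}(a) gives a degree $m_1(\ell_j)$ after which, with probability as close to $1$ as we wish, the candidate loses no update in a plain slot or against a defector of degree at most $m^{1/8}$. By Lemma \ref{cycle}, the clock time and the size are tight until this degree is reached or the spell ends. They remain tight through the following spell of defection. This determines a bound $\ell_{j+1}$.

Only boundedly many spells need to be considered. We can therefore choose $\tau_0$ so that, with probability close to $1$, a candidate still followed at age $\tau_0$ is in a cooperating spell that has passed its degree $m_1(\ell_j)$. Arrivals are Poisson in clock time, so we can next choose $L$ to bound the degree before age $\tau_0$. Then choose $\tau_1$ so that $m\ge L^8$ at age $\tau_1$ with probability close to $1$. Every unmarked slot of the hub is plain, or leads to an unpromoted candidate of degree at most $L\le m^{1/8}$. Hence (F1) has probability at most $\beta'/2$, uniformly in $\alpha\ge1$.

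\emph{Fault \textup{(F2)}.} Now let $\alpha\to\infty$. By the preceding argument and Lemma \ref{cycle}, the number of updates played by occupants before age $\tau_1$, or in cycles begun before it, is tight. Each is an upset with probability at most $\eta\to0$.

Next, each slot is settled, in a cycle, or one of at most $Q+1$ exceptional slots. The expected clock time spent settled, summed over slots, equals the expected number of cycles begun from settled slots. The count of cycles above therefore gives
\[
\E\int m\,d\tau=O(1/\eta),
\]
where the integral runs from age $\tau_1$ until $\sigma$ or until we stop. The degree grows at rate $1$ in clock time. So, outside an event of probability $o(1)$, reaching age $\eta^{-2/3}$ before $\sigma$ makes the integral at least $c\eta^{-4/3}$. By Markov's inequality this has probability $o(1)$.

Finally, outside an event of probability $\beta'/4+o(1)$, we have $m\le2\eta^{-2/3}$ throughout, and the degree bound of Lemma \ref{star}(a) holds after age $\tau_0$. Consider the clock interval of length $\tau_0$ after an upset or after $\sigma$. The cycles meeting it have expected total remaining duration $O(\eta^{-2/3})$. It therefore contains an upset with probability $O(\eta\cdot\eta^{-1/12}\cdot\eta^{-2/3})=o(1)$. There are at most $Q+1$ such intervals. This proves \eqref{faults} for large $\alpha$.

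\emph{Counting hubs.} Remove a mark when its edge is cut or when a live hub loses an update on it. Let $j_h$ be the number of promoted children of $h$, and put
\[
\Phi=\sum_{h\text{ live}}\Big(1-\frac{j_h}{B}\Big)-w\cdot\#\{\text{marked edges}\}.
\]
A promotion raises $\Phi$ by at least $r-1/B$. A fault lowers it by at most $1$. A marked edge between a live hub and a defector is cut at rate $r$, which raises $\Phi$ by $w$. The hub loses on that edge at rate at most $w$, which lowers $\Phi$ by at most $1-w=r$. So events on marked edges contribute nonnegatively in expectation, whatever the defector's payoff.

Let $b(s)$ be the expected number of promotions by clock time $s$. The expected number of candidates is at most $1+Qb(s)$, and $b(s)\ge c_1-\beta'\ge c_1/2$ for $s\ge\tau_0$. By \eqref{faults}, for these $s$,
\[
\E\Phi(s)\ge\frac{3r}4b(s)-\beta'\big(1+Qb(s)\big)\ge\frac r2b(s).
\]
A hub is live for clock time at most $T_1=\eta^{-2/3}+\tau_0$, and $\Phi$ is at most the number of live hubs. Hence $b(s)-b(s-T_1)\ge rb(s)/2$, so $b$ grows exponentially.

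Each hub has at most $B$ promoted children, and generations are at least $\tau_0$ apart. So there are never more than $e^{\Theta s}$ promotions by time $s$, for a suitable $\Theta$. Promoted nodes are distinct, and the proposition follows.
\end{proof}

\section{Network dynamics at low levels of cooperation}

We now prove Theorem \ref{recover}. Fix $\alpha\ge\alpha_0$. Constants may now depend on $\alpha$. The constant $x_*\le1/8$ is chosen below, independently of $\delta$, and we follow the chain only while $N_C<x_*N$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cN}$. A random error is $o(N)$ if, for each $\zeta>0$, it is at most $\zeta N$ w.o.p. We repeatedly use the exponential martingale inequality in the following form. Over $O(N)$ steps, a process whose increments have uniformly bounded conditional exponential moments stays within $o(N)$ of its compensator.

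\subsection{Nodes of very high degree}

At least $\delta N/2$ initial cooperators have degree at most $2k/\delta$. We first wait until all degrees are at most $N/2$.

A node of degree above $N/2$ has at least $N/8$ defecting neighbors of degree at most $4k$. So $A\ge N/8$ while we wait. In $J_0N$ steps, at most $b_0=2(k+J_0)$ nodes ever have degree above $N/2$. Call them huge. Each step selects a given pair with probability at most $8/N$. A keeper of degree at most $N/2$ hits a given node with probability at most $3/N$. W.o.p.\ neither event happens more than $N/\sqrt{\log N}$ times for any pair or node. A keeper can attach to the same node again only after that pair has been selected. So every node gains $o(N)$ edges, and huge nodes lose at most $kN+o(N)$ edges in total.

With probability at least $c$, independent of $J_0$, each step removes an edge from a huge node or converts a node of degree at most $4k$. For a large constant $J_0$, a wait of $J_0N$ steps therefore produces $N$ such conversions w.o.p.

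Call a cooperator undisturbed until one of its edges is selected or it is hit by a keeper of degree at most $N/2$. Until then it gains at most $b_0$ edges, so a cooperator of bounded degree is disturbed with probability $O(1/N)$ per step. A constant fraction of the $N$ new cooperators would thus be undisturbed at the end. This is impossible if $x_*$ is small.

Hence w.o.p.\ the wait ends within $J_0N$ steps. By the same argument, a constant fraction of the initial cooperators of degree at most $2k/\delta$ are then undisturbed. We may therefore start from a state with
\begin{equation}\label{start}
\text{all degrees at most }N/2,\qquad\text{and }\delta'N\text{ cooperators of degree at most }L',
\end{equation}
where $\delta',L'$ depend on $\delta$.

Let $\Gamma$ be the fixed set of nodes whose degree in this state is at least $N/\sqrt{\log N}$. Then $|\Gamma|=o(N)$. In the \emph{relaxed chain}, a keeper outside $\Gamma$ chooses its new partner uniformly among all $N$ nodes. Loops and multiple edges count with multiplicity. Keepers in $\Gamma$ follow the original rule. The relaxed chain \emph{halts} when it is absorbed, when $N_C\ge x_*N$, or when a node of $\Gamma$ has degree above $3N/5$. Before that, a rewiring hits any given node with probability at most $3/N$.

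In $O(N)$ steps of the original chain, w.o.p.\ no node gains $N/\sqrt{\log N}$ edges, by a binomial tail bound. On this event the third kind of halting does not occur. Moreover, each such path has probability at most
\[
(1-3/\sqrt{\log N})^{-O(N)}=e^{o(N)}
\]
times its probability in the relaxed chain. It therefore suffices to show that the relaxed chain halts within $O(N)$ steps w.o.p. The rest of this section concerns the relaxed chain before it halts.

\subsection{Hidden edges}

We divide time into \emph{epochs} of at most $JN$ steps, with $J\ge5$ chosen later. In each epoch we defer revealing some random choices. At its start, all edge ends are revealed, and $U$ is the set of cooperators together with $\Gamma$.
\begin{itemize}
\item A moved end is revealed if it lands in $U$, and is \emph{hidden} otherwise. As an exception, both ends of every edge at $\Gamma$ are revealed.
\item When an update is played, its defector is identified and added to $U$, and all ends at that node are revealed.
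\end{itemize}
All cooperators lie in $U$. The revealed information determines the active edges, the payoffs needed for each update, and the neighbors of $\Gamma$. By induction on the steps, given this information, the hidden ends are independent and uniform outside $U$. We work in this filtration.

An edge with two hidden ends is a \emph{sea edge}. An edge with one end in $U$ and the other hidden is a \emph{stub}. Let $S$ be the number of sea edges, and let
\[
p=1-S/A
\]
be the probability of selecting another edge. A step is \emph{quiet} if $p\le1/(4k)$.

\begin{lemma}\label{budget}
There is $C_0=C_0(k,w)$ such that, for all $J$ and $\varepsilon\le1/J$, w.o.p.\ the sum of $p$ over the steps of an epoch with $|U|\le\varepsilon N$ is at most $C_0N$.
\end{lemma}

\begin{proof}
The number of ends moved into a fixed set of at most $\varepsilon N$ nodes is dominated by a binomial variable of mean $3N$. It exceeds $8N$ with probability at most $e^{-2N}$. By a union bound, w.o.p.\ no such set receives more than $8N$ ends. Active edges outside the sea are of three kinds.

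First, a defecting end may lie in $U$. Selecting the edge moves that end with probability at least $r/2$. At most $(k+8)N$ such moves occur.

Second, the edge may be $CD$ with its defector outside $U$. Selecting it enlarges $U$ with probability $w$. This occurs at most $N$ times. So $O(N)$ steps select edges of the first two kinds.

Third, the edge may be $DD$ with both ends outside $U$ and at least one revealed. Selecting it moves a revealed end with probability at least $r/2$, after which that end is hidden or in $U$. Revealed ends outside $U$ arise only initially, in steps of the first two kinds, or when an end lands in $\Gamma$. So there are $O(N)$ such moves.

Comparing these three counts with their compensators proves the lemma.
\end{proof}

\subsection{Producing couples}

\begin{lemma}\label{tokens}
For all $L,J'$ there is $c>0$ such that the following holds w.o.p.\ for every interval $I$ of at most $J'N$ steps of an epoch during which $|U|\le N/4$. Let $n(t)$ count the nodes that have been cooperators of degree at most $L$ at some time in $I$ up to $t$.

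\textup{(a)} At each $t\in I$ we have $N_C\ge cn(t)-o(N)$.

\textup{(b)} If $I$ contains $6N$ quiet steps after $t$, then at some time in $I$ there are at least $cn(t)-o(N)$ couples.
\end{lemma}

\begin{proof}
By a union bound, we may fix the start of $I$. Give each counted node $y\notin\Gamma$ a token when it is first counted. The token starts in stage 1, and leaves stages 1 to 6 through the following events.
\begin{enumerate}
\item The node $y$ gets a stub, by rewiring a $CD$ edge or by receiving a sea edge.
\item It wins an update on that stub against a node $z$ of degree $1$.
\item It gets a stub again, as in stage 1.
\item It loses an update on that stub.
\item The node $z$ drops $y$ and is left with a stub.
\item The node $z$ wins an update on that stub against a node $z'$ of degree $1$.
\end{enumerate}
In stage 7, the nodes $z,z'$ form a couple. The nodes of the token are $y$ in stages 1--5, $z$ from stage 3 on, and $z'$ in stage 7. The token is destroyed by any other step that selects an edge at one of its nodes, moves an end onto one of them, or reveals the hidden end of its stub. Every surviving token has a cooperating node, and a node serves at most three tokens. The number of tokens affected by a step has bounded exponential moments.

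A token is destroyed with probability $O(1/A)$ per step, and with probability $O(1/N)$ if it has no active edge. If it has an active edge, then in stages 1, 3, 4 and 5 it advances with probability at least $c/A$. The same holds in stages 2 and 6 if at most $N/4$ revealed ends lie outside $U$. Indeed, the hidden partner then has no revealed end with probability at least $1/2$, and no other hidden end with probability at least $e^{-2k}$. If there are more revealed ends, then $A>N/8$ and the step is not quiet. A token in stage 1 or 3 also receives a sea edge with probability $r(1-p)/N$.

Thus the probability of destruction is always at most a constant times that of advancing, plus $O(1/N)$. In a quiet step, a token in stages 1--6 advances with probability at least $c/N$.

Let $F_i(t)$ count the tokens in stage $i$, and $E_i(t)$ those that have entered it, with $E_8=0$. Apply the first bound with the integrating factor $(1-O(1/N))^{-t}$, which is bounded on $I$. This gives
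\begin{equation}\label{stage}
F_i(t)\ge cE_i(t)-c^{-1}E_{i+1}(t)-o(N).
\end{equation}
Backward induction on $i$ gives $E_1=O(\sum_iF_i)+o(N)$, which is (a).

If $[t,t']$ contains $N$ quiet steps, the second bound gives $E_{i+1}(t')\ge c\min_{[t,t']}F_i-o(N)$. By \eqref{stage}, this implies $E_{i+1}(t')\ge c'E_i(t)-o(N)$. Apply this six times, and then apply \eqref{stage} with $i=7$, to obtain (b).
\end{proof}

\begin{lemma}\label{small}
Given $J$ and $\varepsilon\le1/J$, if $x_*$ is small enough then w.o.p.\ $|U|\le\varepsilon N$ throughout an epoch.
\end{lemma}

\begin{proof}
Take $x_*<\varepsilon/3$. If $|U|$ exceeds $\varepsilon N$, at least $\varepsilon N/2$ nodes have been added to it. At most $\varepsilon N/4$ nodes have degree above $L=4(k+J)/\varepsilon$ at some time in the epoch. A node added with degree at most $L$ is converted in that update with probability at least $1/(1+e^{2\alpha L})$. Lemma \ref{tokens}(a) then gives $N_C\ge c(\varepsilon,J)N$. Take $x_*<c(\varepsilon,J)$.
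\end{proof}

\subsection{Doubling the number of couples}

\begin{lemma}\label{double}
There are $T,\kappa,\varepsilon_0>0$, independent of $J$ and $x_*$, such that the following holds for every fixed $\delta''>0$. Suppose that there are $n\ge\delta''N$ couples at some time in an epoch. W.o.p., within the next $TN$ steps, either the chain halts, or $|U|>\varepsilon_0N$, or the sum of $p$ exceeds $\kappa N$, or there are at least $2n$ couples at some time.
\end{lemma}

\begin{proof}
\emph{A control problem.} Fix a large $s$. In the cluster process, call an arrival at one chosen node of the initial couple a \emph{tick}. Stop when there are $n_1=\lceil e^{\Theta s}\rceil$ nodes or $\lceil(\Theta+2)s\rceil$ ticks. That many ticks occur before clock time $s$ with probability at most $e^{-\Theta s}$.

Let $Y\le n_1$ count the new nodes that are stubless and are converted when created. Each new node does so with probability at least $e^{-k}/(1+e^{2\alpha})$. By Proposition \ref{growth}, $\E Y\ge ce^{\gamma s}$ under every control.

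The expected number of stubs created before the stop is bounded uniformly over controls. Each ring has probability at least $\min(w,r/2)$ to create a node, cut an edge or delete a stub. So the expected number of events is also uniformly bounded. We can thus stop as well when the number of events or stubs exceeds a large constant $n_2$, and still have
\[
\E Y\ge\mu:=ce^{\gamma s}.
\]

For each history of events, let $V\in[0,n_1]$ be the infimum over controls of the conditional expectation of $Y$. Here a control chooses $\lambda$ after each event. Then $V\ge\mu$ initially, and $V=Y$ at the stop. By backward induction over the finite horizon, $V$ has nonnegative drift for every $\lambda\in(0,k]$. By continuity the same holds for $\lambda=0$.

\emph{Comparison with the network.} Ignore the $o(N)$ couples that meet $\Gamma$. Each other couple starts a cluster, to which we add the nodes identified by updates on its stubs. Follow it until it stops or has a \emph{collision}, meaning a change that is not a transition of the cluster process. Let $V_i$ be the value of its history, or $0$ after a collision.

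Put $\lambda=2S/N$, and let $\rho_i$ be the total event rate of cluster $i$ under this $\lambda$. A given active edge is selected with probability $1/A$. A sea edge lands on a given node with probability $rS/(AN)=r\lambda/(2A)$. So the events of the cluster occur with probabilities equal to their rates divided by $A$, up to the following errors.
\begin{itemize}
\item An end moved along one of its edges may land in $U$. Also, the number of sea ends at a new node is binomial rather than Poisson$(\lambda)$, and two of them may form a loop. These errors total $O(\varepsilon_0+1/N)\rho_i/A$.
\item A new node may carry an end of another edge outside the sea. There are at most $2pA$ such ends outside $U$, and a stub of the cluster is selected with probability at most $n_2/A$. This error is $O(p/N)$.
\item A step on another edge outside the sea may land on the cluster or reveal the hidden end of one of its stubs. This error is also $O(p/N)$.
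\end{itemize}
Hence the expected increment of $V_i$ is at least $-O(\varepsilon_0\rho_i/A+p/N)$. The sum of $\rho_i/A$ over clusters and steps is the compensator of a count bounded by $n(n_2+1)$. Choose $\varepsilon_0$ and $\kappa\le1/(4k)$ small in terms of $s$. Unless one of the first three alternatives occurs,
\begin{equation}\label{values}
\sum_iV_i\ge n(\mu-1)-o(N).
\end{equation}

The sum of $2^{-\text{ticks}}$ over running clusters shrinks in expectation by a factor at most $1-r(1-p)/(2N)$ per step. So after $T'N$ steps, for some integer $T'=O(s)$, at most $n/n_1+o(N)$ clusters are still running. By \eqref{values}, at least $n(\mu-3)$ distinct nodes have then been cooperators of degree $1$. Some block of $N$ steps accounts for at least $n(\mu-3)/T'$ of them.

At most $4k\kappa N\le N$ of the following $7N$ steps are not quiet. Lemma \ref{tokens}(b), with $L=1$ and $J'=8$, gives at least $c_*n(\mu-3)/T'-o(N)$ couples, where $c_*$ does not depend on $s$. Since $\mu$ grows exponentially in $s$ and $T'$ linearly, this exceeds $2n$ for large $s$. Take $T=T'+7$.
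\end{proof}

\begin{proof}[Proof of Theorem \ref{recover}]
Choose an integer $j_0$ with $2^{j_0}(2e^{7T})^{-C_0/\kappa}\ge2$. Take
\[
J\ge\max(j_0T,\,4kC_0+7),\qquad\varepsilon=\min(\varepsilon_0,1/J).
\]
Then choose $x_*$ small enough for Section 5.1 and Lemma \ref{small}. None of these choices depends on $\delta$.

Start the first epoch from \eqref{start}. By Lemma \ref{budget}, at most $4kC_0N$ of its steps are not quiet. By Lemma \ref{tokens}(b), it produces $\delta''N$ couples for some $\delta''>0$. End the epoch at that moment.

Divide each later epoch into $j_0$ windows. A window ends when the number of couples has doubled, or after $TN$ steps. By Lemmas \ref{budget} and \ref{double}, at most $C_0/\kappa$ windows fail to double it. A couple is hit with probability at most $6/N$ per step, so such a window retains at least a fraction $e^{-7T}$ of its couples w.o.p. Each epoch therefore doubles the number of couples, unless the chain halts. There cannot be more than $N$ couples, so w.o.p.\ the chain halts within a bounded number of epochs.
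\end{proof}

\section{The final state}

We prove Proposition \ref{finish} by building a small set of very large hubs and then estimating the probability that none of them defects. Put $H=\lceil N^{0.01}\rceil$ and $K=\lceil N^{0.9}\rceil$. Choose a set $\mathcal H$ of $H$ cooperators of degree at most $2k/\delta$. We work with the original chain, and we are done if it is absorbed at any point.

\subsection{Building large hubs}

Any specified possible rewiring has probability at least $N^{-3}$. So does the conversion of a specified defector of degree at most $2k+1$ along a specified edge.

While the degrees in $\mathcal H$ are at most $N/4$, any $CD$ edge at $\mathcal H$ can be made $CC$ in two such steps. Rewire it to a non-neighbor outside $\mathcal H$ of degree at most $2k$, and convert that node if necessary. Doing this for all such edges \emph{clears} $\mathcal H$. We first clear $\mathcal H$, and then perform $K$ rounds for each $h\in\mathcal H$.

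If a round begins with no $DD$ edge, let the chain run freely until some cooperator defects. Until then all active edges are $CD$, and $\mathcal H$ remains clear. Each step is an update with probability $w$, and at most $N$ conversions are possible. At most $2k$ keepers have degree above $N/2$ in this period, and each attaches at most once to each member of $\mathcal H$. Other keepers hit a given node with probability at most $3/N$. So, with probability at least $1/2$, the period lasts at most $2N/w$ steps and each member of $\mathcal H$ gains at most $\log N$ edges. The defection creates a $DD$ edge whose other endpoint is not adjacent to $\mathcal H$.

If the round begins with a $DD$ edge, both its endpoints have that property. In either case, require such an endpoint to rewire the edge to $h$, and then clear $\mathcal H$. This prescribes at most $2H+3$ steps.

The degrees in $\mathcal H$ stay $O(HK\log N)<N/4$. All rounds succeed, within $N^2$ steps, with probability at least
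\begin{equation}\label{build}
N^{-O(H^2K)}\ge\exp(-N^{0.93}).
\end{equation}
Every $h\in\mathcal H$ then has at least $K$ neighbors, all of them cooperators.

\subsection{Capturing the remaining edges}

Pass to continuous time, with each active edge selected at rate $1$. In the \emph{guarded process}, we delete the transitions in which a member of $\mathcal H$ defects. Let $\nu(t)$ be their total rate. Edges at $\mathcal H$ then stay at $\mathcal H$ forever.

The payoff of $h\in\mathcal H$ is at least
\[
g_h=\sum_{v\sim h,\ v\text{ cooperates}}\big(1-N^{-0.2}\deg v\big)_+ .
\]
Let $t_*$ be the first time that the guarded process is absorbed, has some $g_h<N^{0.65}$, or has made $N^{5/2}$ steps. Probabilities and expectations in this subsection refer to the guarded process.

\emph{Payoffs stay large.} All but $2kN^{0.8}$ neighbors of $h$ have degree at most $N^{0.2}/2$. So $g_h\ge K/3$ initially. Suppose that $N^{0.65}\le g_h\le2N^{0.65}$. At least $K/2$ of these neighbors are then defectors. Each is converted at rate at least $w/2$, which raises $g_h$ by at least $1/2$.

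Downward jumps of $g_h$ are at most $1$. Their expected total per unit time is at most $N^{0.2}g_h+MN^{-0.2}=o(K)$, the two terms coming from defections and from gains of edges. Hence $e^{-g_h}$ has negative drift in this range. Above it, one step raises $e^{-g_h}$ by at most $\exp(1-2N^{0.65})$. Optional stopping shows that some $g_h$ falls below $N^{0.65}$ by time $t_*$ with probability $o(1)$.

\emph{Defectors of high degree are rare.} Define
\[
R=\E\int_0^{t_*}A\,dt,\qquad R_L=\E\int_0^{t_*}W_L\,dt,\qquad
W_L=\sum_{y\text{ defects},\ \deg y\ge L}\deg y.
\]

\begin{lemma}\label{heavy}
For $H/2\le L\le N/4$ we have $R_L=O(N+R/L)$.
\end{lemma}

\begin{proof}
Keepers adjacent to most of the network choose their targets from a small set, so we discount their edges. Let $\chi(j)$ equal $1$ for $j\le N/4$ and $0$ for $j\ge N/2$, with linear interpolation between. Write $\chi_v=\chi(\deg v)$, and put
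\[
d^*(v)=\sum_{v'\sim v}\chi_{v'},\qquad\Psi=\sum_v\big(d^*(v)-L/2\big)_+ .
\]
Then $\deg v-4k\le d^*(v)\le\deg v$ and $0\le\Psi\le kN$. Call a node heavy if its degree is at least $L/4$. There are at most $4kN/L$ heavy nodes, and only they can contribute to $\Psi$ before or after a step.

Suppose that a keeper $x$ drops the defector $y$ and attaches to $z$. First move the edge with the weights $\chi_v$ fixed, and then update the weights. The second operation changes $\Psi$ by at most $2(4/N)(4kN/L)=32k/L$. The first has three effects.
\begin{itemize}
\item The term of $z$ rises, by at most $1$, only if $z$ is heavy and $\deg x<N/2$. This has probability at most $12k/L$.
\item The term of $x$ rises, by at most $1$, only if $x$ is heavy and $\deg y>N/4$. Such moves have total rate at most $(16k/L)W_L$.
\item The term of $y$ never rises. It falls by $1$ if $\deg y\ge L$ and $\deg x\le N/4$. Such moves have total rate at least $rW_L/4$.
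\end{itemize}
So the drift of $\Psi$ is at most $-(r/4-16k/L)W_L+44kA/L$. Integrating proves the lemma.
\end{proof}

\emph{The guarded process is absorbed.} Call a node light if its degree is below $H/2$. We split the active edges into three classes.

The first class consists of edges not at $\mathcal H$ that have a light possible keeper. Each becomes an edge at $\mathcal H$ at rate at least $rH/(4N)$, and this happens at most $M$ times in all. So this class contributes $O(N^2/H)$ to $R$.

The second class consists of the other edges with a defecting end that is not light. It contributes at most $R_{H/2}$.

The remaining edges are $CD$ edges with a light defector. Each causes a change of strategy at rate at least $w/2$, because members of $\mathcal H$ earn more than light defectors. The number of changes of strategy is at most $N$ plus twice the number of defections. Defections of light nodes occur on edges of the first class. Between two defections of the same node at degree at least $H/2$, one of its edges is selected while it is counted in $W_{H/2}$. So the third class contributes $O(N+N^2/H+R_{H/2})$.

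By Lemma \ref{heavy}, $R=O(N^2/H+R/H)$. Since $R$ is finite, $R=O(N^2/H)$. By Markov's inequality, the limit of $N^{5/2}$ steps is reached with probability $o(1)$. Hence the guarded process is absorbed at $t_*$ with probability $1-o(1)$.

\emph{The cost of guarding.} Take $L=N^{0.6}$. Before $t_*$, a member of $\mathcal H$ would lose to a defector of degree below $L$ with probability at most $\exp(-\alpha(N^{0.65}-2L))$. A defector has at most $H$ edges to $\mathcal H$. By Lemma \ref{heavy},
\[
\E\int_0^{t_*}\nu\,dt\le o(1)+\frac HL R_L=O\Big(\frac{HN}{L}+\frac{N^2}{L^2}\Big)=O(N^{0.8}).
\]
So with probability at least $1/2$, the guarded process is absorbed and $\int_0^{t_*}\nu\,dt\le N^{0.9}$.

On paths where no member of $\mathcal H$ defects, the original law has density $\exp(-\int_0^{t_*}\nu\,dt)$ with respect to the guarded law. The original chain is therefore absorbed within $\lceil N^{5/2}\rceil$ further steps with probability at least $\frac12\exp(-N^{0.9})$. Together with \eqref{build}, this proves Proposition \ref{finish}. \qed

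\subsection{Proof of Theorem \ref{main}}

We may assume that $\delta\le x_*/2$. Apply Theorem \ref{recover} at each of the first $\exp(N^{0.96})$ times at which $N_C\ge\delta N$. By a union bound, outside an event of probability $e^{-cN}$, such times recur with gaps of at most $C_1N$ steps until absorption or the end of this horizon.

Start a trial of $N^3$ steps at time $0$. Start each later trial at the first time with $N_C\ge\delta N$ after the previous trial has ended. Unless the chain is absorbed, at least $\exp(N^{0.96})/N^4$ trials are completed. By Proposition \ref{finish}, each ends in absorption with conditional probability at least $\exp(-N^{0.95})$. The probability that so many trials all fail is at most
\[
\exp\big(-N^{-4}\exp(N^{0.96}-N^{0.95})\big)\le e^{-N}. \qed
\]

\section{Conclusion}

We have determined the final total utility of the partner-switching prisoner's dilemma with $DD$ rewiring, for large sparse populations under strong selection. Lowering the cost-benefit ratio, speeding up rewiring and starting with more cooperators all help at the population sizes that have been simulated \cite{LMM}. In the limit studied here, none of them affects the final utility. For any $u,w\in(0,1)$, any sufficiently large finite $\alpha$ and any positive initial fraction of cooperators, it equals the maximum $2M$ with probability tending to one.

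The proof also indicates what the approximations miss. Recovery is driven by rare cooperators of very high degree. The pair approximation replaces their payoffs by an average, and the approximate master equations in \cite{LMM} are solved with degrees truncated at $50$.

The result has limits. We have not estimated $\alpha_0$, so we do not claim that it covers the value $\alpha=30$ used in \cite{LMM}. The populations needed by the proof are far larger than those simulated, and the bound on the absorption time is probably far from sharp. We do not determine the final fraction of cooperating nodes, since isolated defectors may remain. The argument also uses accumulated payoffs and the steady supply of edges released by $DD$ rewiring. It does not settle weak selection, or the variant in which only cooperators switch partners.

\end{document}
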